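# A Sharp Threshold for Spurious Local Minima of Cross Entropy in One-Hidden-Layer Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global geometry of the empirical cross-entropy risk when binary labels are generated from Gaussian inputs by a non-overlapping convolutional network with $K$ sigmoid neurons and a filter $w^\star\in\mathbb R^m$, $\|w^\star\|\le1$. Fu, Chi and Liang showed that this risk is strongly convex near $w^\star$, and used a tensor method to start gradient descent there. We determine how many samples make the starting point irrelevant. As $K\to\infty$ with $2\le m\le e^{o(K)}$, there is a sharp threshold at
$$n^\star=\frac{2^{K-1}(m-1)\log K}{\mathbb E\,\phi(-\|w^\star\||z|)},$$
where $\phi$ is the sigmoid and $z\sim\mathcal N(0,1)$. With $(1+\epsilon)n^\star$ samples, the risk has exactly one critical point in $\mathbb R^m$, and gradient descent finds it from every initialization. With any number of samples between $(mK)^2$ and $(1-\epsilon)n^\star$, it has at least $(n/m)^{m-1}$ spurious local minima, although the population risk has none. These minima lie far from the origin, and gradient descent started at zero already succeeds with a sample size nearly linear in the input dimension.

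## I. Introduction

Neural networks are trained by local search on nonconvex objectives, and model recovery is a setting in which the success of such training can be examined precisely. The labels are generated by a network with unknown weights, and one asks whether gradient descent on the empirical risk finds these weights.

For classification with the cross-entropy loss, Fu, Chi and Liang [1] proved that the empirical risk of a one-hidden-layer sigmoid network is strongly convex in a small neighborhood of the ground truth. Since local minima might exist elsewhere, they enter this neighborhood by a tensor method. In this paper we ask whether such local minima exist for their convolutional model, and how much data is needed to remove them. They do exist, and they persist until the sample size is exponential in the number of neurons. They then all disappear within a factor $1+o(1)$ of an explicit sample size.

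### A. Problem Formulation

We use the convolutional model of [1]. The input $x\sim\mathcal N(0,I_d)$, with $d=mK$, consists of $K$ disjoint patches $x^{(1)},\dots,x^{(K)}\in\mathbb R^m$. With $\phi(t)=1/(1+e^{-t})$, the label $y\in\{0,1\}$ satisfies
$$\mathbb P(y=1\mid x)=H(w^\star,x),\qquad H(w,x)=\frac1K\sum_{k=1}^K\phi(w^\top x^{(k)}).$$
We assume $\|w^\star\|\le1$, as in [1], and $m\ge2$. Given $n\ge2$ independent samples, the empirical risk is
$$f_n(w)=-\frac1n\sum_{i=1}^n\Big[y_i\log H(w,x_i)+(1-y_i)\log\big(1-H(w,x_i)\big)\Big],$$
and the population risk is $f=\mathbb Ef_n$. Gradient descent (GD) is the iteration $w_{j+1}=w_j-\eta\nabla f_n(w_j)$, with any constant step size $0<\eta\le1/(18K)$.

### B. Our Contributions

- *Recovery without tensor initialization:* Once $n\gtrsim d\log n$, the risk $f_n$ has a single critical point in a ball of radius of order $n/(d\log n)$ about the origin. This point is within $O(\sqrt{d\log n/n})$ of $w^\star$, and GD converges to it from zero.
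- *Global uniqueness above the threshold:* If $n\ge(1+\epsilon)n^\star$, there is no other critical point in $\mathbb R^m$. We also give a non-asymptotic version for every $K$ and $m$.
- *Spurious minima below the threshold:* If $d^2\le n\le(1-\epsilon)n^\star$, there are at least $(n/m)^{m-1}$ local minima. Each traps GD and fits the data worse than the zero filter.

The threshold has a geometric origin. The loss of a sample grows without bound along a ray only if all $K$ of its patches disagree with its label. For the worst direction, this has probability $2^{1-K}\mathbb E\phi(-\|w^\star\||z|)$. These events decorrelate at angular distance about $1/K$, so there are about $K^{m-1}$ directions to cover, and $n^\star$ is the corresponding coupon-collector time.

Covering only describes the risk at infinity, and the main work is to pass from it to critical points. Above the threshold, we show that the radial derivative is positive at every radius beyond a constant. Below the threshold, we find directions in which the margins of all patches avoid three prescribed intervals. The intervals are chosen so that the missing terms leave a well in the risk.

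### C. Related Work

For non-overlapping convolutional networks with the squared loss, [2] analyzed the population landscape with ReLU activations, [3] proved local strong convexity, and [4] obtained tight sample complexity for a modified gradient method. These works do not count the critical points of the empirical risk.

Mei, Bai and Montanari [5] transferred population landscapes to empirical ones on bounded sets, and we follow their covering method near the origin. Montanari and Saeed [6] studied the disappearance of spurious minima for single-index losses, also on bounded sets. The minima found here escape every fixed ball. Spurious minima of a single sigmoid neuron under the squared loss were constructed in [7], [8] for specially designed data, whereas our data are random and the model is correctly specified.

For $K=1$ the problem is logistic regression. It is convex, and the sharp threshold for existence of a minimizer is due to Cover [9] for random labels and to Candès and Sur [10] in general. Our covering problem is related to coverage by small random sets [11], [12], and to the tempotron [13], whose constraints include disjunctions of half-spaces. We borrow the second moment method and the transfer from a planted model from the study of random satisfiability [14], [15]. The positivity argument in Lemma 1 is the one behind Griffiths' first inequality [16].

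### D. Paper Organization and Notations

Section II treats GD at nearly linear sample size, Section III presents the threshold, and Section IV concludes. The proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathbb B(w,r)$ for a closed ball, and $z$ for a standard Gaussian scalar. The letters $u,u',e$ denote unit vectors. The constants $c,C>0$ are absolute unless stated otherwise, and may change between occurrences.

## II. Gradient Descent without Tensor Initialization

We first show that a large ball contains no spurious critical point.

**Theorem 1 (Recovery in a Large Ball).** *There are constants $c_1,C_1,C_2$ such that the following holds. Let $n\ge C_1d\log n$ and $R_n=c_1n/(d\log n)$. With probability at least $1-n^{-10}$:*

- *$f_n$ has exactly one critical point $\widehat w_n$ in $\mathbb B(0,R_n)$, and*
$$\|\widehat w_n-w^\star\|\le C_2\sqrt{d\log n/n};$$
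- *GD converges to $\widehat w_n$ from every $w_0\in\mathbb B(0,R_n/2)$, eventually at the linear rate $1-c\eta/K$.*

The proof is in Appendix B. For comparison, the guarantee of [1] with $\|w^\star\|=1$ requires $n\gtrsim dK^5\log^2d$ and an initialization within $O(K^{-2})$ of $w^\star$, and its error bound is larger by a factor $K$.

## III. Global Landscape and its Phase Transition

### A. Uniqueness of the critical point

**Definition 1 (Benign risk).** The risk $f_n$ is *coercive* if $f_n(w)\to\infty$ as $\|w\|\to\infty$. It is *benign* if it is coercive, has exactly one critical point in $\mathbb R^m$, and GD converges to this point from every initialization.

The critical point of a benign risk is the unconstrained maximum likelihood estimator.

**Theorem 2 (Global Uniqueness).** *For all $K\ge1$ and $m\ge2$, if $n\ge C\,2^Km\log^2n$, then $f_n$ is benign with probability at least $1-n^{-10}$.*

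For constant $K$, the sample size $O(d\log^2d)$ that gives local strong convexity in [1] therefore controls the whole landscape. The next result shows that the exponential dependence on $K$ is necessary.

### B. The sharp threshold

**Definition 2 (Critical sample size).** Let
$$p=\mathbb E\,\phi(-\|w^\star\||z|),\qquad q=2^{1-K}p,\qquad n^\star=\frac{(m-1)\log K}{q}.$$
By Jensen's inequality, $1/4\le p\le1/2$.

**Theorem 3 (Sharp Threshold).** *Fix $\epsilon\in(0,1)$. Let $K\to\infty$, and let $m$, $n$ and $w^\star$ depend on $K$, with $\log m=o(K)$. Each of the following holds with probability tending to one.*

*(a) If $n\ge(1+\epsilon)n^\star$, then $f_n$ is benign.*

*(b) If $n\le(1-\epsilon)n^\star$, then $f_n$ is not coercive. If also $n\ge d^2$, then $f_n$ has at least $(n/m)^{m-1}$ local minima $w$ with*
$$f_n(w)>f_n(0),\qquad \frac R2\le\|w\|\le2R,\qquad\text{where } R=\frac{nK}{m\sqrt{\log K}}.$$
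*Each has a neighborhood from which GD never enters $\mathbb B(0,R/2)$.*

The proofs are in Appendices C and D. The lower bound on the number of minima increases with the sample size. It exceeds $2^{K(m-1)}$ at $(1-\epsilon)n^\star$, while no spurious minimum remains at $(1+\epsilon)n^\star$. Part (b) also shows that, in its range of $n$, the radius in Theorem 1 is optimal up to a factor $O(K^2\log n)$.

## IV. Conclusions

Two sample sizes govern this model. About $mK$ samples suffice to recover the filter from a small initialization, while $\Theta(2^Km\log K)$ are needed to remove all spurious minima. We have proved sharpness when $m$ is subexponential in $K$. For fixed $K$ and $m\to\infty$, Theorem 2 gives only an upper bound, and locating the threshold there remains open.

## Appendix A. Gradient, Hessian and Basic Estimates

We identify a sample with its signed patches $v=(v_1,\dots,v_K)$, where $v_k=(2y-1)x^{(k)}$, and write $v_{ik}$ for patch $k$ of sample $i$. Put $\tau(t)=2\phi(t)-1=\tanh(t/2)$ and
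$$t_k=w^\top v_k,\qquad S=\sum_k\phi(t_k),\qquad S_{-k}=S-\phi(t_k),\qquad T_w=\frac1K\sum_k\tau(t_k).$$
A star indicates evaluation at $w^\star$. Let $\gamma$ be the standard Gaussian law on $\mathbb R^d$. Since $1-\phi(t)=\phi(-t)$, the loss of a sample and the law of $v$ are
$$\ell(w)=-\log\frac SK=\log2-\log(1+T_w),\qquad \frac{d\mathbb P}{d\gamma}=\frac{2S^\star}{K}=1+T_\star\le2.\tag{1}$$
Differentiation gives
$$e^\top\nabla\ell=-\frac1S\sum_k\phi'(t_k)\,e^\top v_k,\qquad e^\top\nabla^2\ell\,e=(e^\top\nabla\ell)^2-\frac1S\sum_k\phi''(t_k)(e^\top v_k)^2.\tag{2}$$
We have $|\phi^{(j)}|\le\phi$ for $j\le3$. Hence these quantities are bounded in absolute value by $\max_k|e^\top v_k|$ and $2\max_k(e^\top v_k)^2$, and the third derivative of $\ell$ has norm at most $C\|v\|^3$.

**Smoothness.** For $n\ge m$, the $nK\times m$ Gaussian matrix of unsigned patches has norm at most $3\sqrt{nK}$ with probability at least $1-e^{-n/2}$. We work on this event whenever we discuss GD. On it, $\|\nabla f_n\|\le3\sqrt K$ and $\|\nabla^2f_n\|\le18K$ everywhere, so
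$$f_n(w-s\nabla f_n(w))\le f_n(w)-\tfrac s2\|\nabla f_n(w)\|^2\qquad(0\le s\le\eta).\tag{3}$$

**Elementary bounds.** Under $\gamma$, the variable $2S_{-1}$ dominates a $\mathrm{Bin}(K-1,1/2)$ variable. This gives the first two of the bounds
$$\gamma(S_{-1}<K/8)\le2e^{-K/8},\qquad \mathbb E_\gamma\frac1{S_{-1}+1/2}\le\frac4K,\qquad \mathbb E\,g(rz)\le\frac1r\int_{\mathbb R} g.\tag{4}$$
The third holds for all $g\ge0$ and $r>0$.

**Net argument.** Let $n\ge d$ be large. Suppose $g(\omega;v)$ is indexed by a subset of $\mathbb B(0,n)\subset\mathbb R^{2m}$ and is $CK^2(1+\|v\|)^3$-Lipschitz in $\omega$. By Markov's inequality, its empirical and population means are $n^{20}$-Lipschitz with probability at least $1-n^{-13}$. The index set has an $n^{-23}$-net of size at most $n^{50m}$.

Consider a fixed bound on the empirical mean, or on its deviation, that fails with probability at most $n^{-60m}$ at each $\omega$. By a union bound, it holds for all $\omega$ up to an additive $n^{-2}$, with probability at least $1-n^{-12}$.

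## Appendix B. Proof of Theorem 1

The proof has three steps:

1. We bound the population gradient and Hessian from below (Lemma 1).
2. We exclude empirical critical points between a constant radius and $R_n$ (Lemma 2).
3. We compare empirical and population derivatives within the constant radius (Lemma 3).

All lemmas are proved in Appendix E.

**Lemma 1 (Population Landscape).** *For every $r_0\ge2$ there is $c(r_0)>0$ such that $\|\nabla f(w)\|\ge c(r_0)\|w-w^\star\|/K$ on $\mathbb B(0,r_0)$. In particular, $w^\star$ is the only critical point of $f$. Moreover, $\nabla^2f\succeq(c/K)I$ on $\mathbb B(w^\star,\rho_0)$ for an absolute constant $\rho_0\in(0,1]$.*

**Lemma 2 (Radial Derivative).** *There are absolute constants $r_0\ge2$ and $c_1>0$ such that, if $n\ge Cd\log n$, then with probability at least $1-n^{-12}$ we have $w^\top\nabla f_n(w)>0$ whenever $r_0\le\|w\|\le R_n$.*

**Lemma 3 (Uniform Concentration).** *If $n\ge Cd\log n$, then with probability at least $1-2n^{-12}$,*
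$$\sup_{\|w\|\le r_0}\big(\|\nabla f_n-\nabla f\|+\|\nabla^2f_n-\nabla^2f\|\big)\le\frac CK\sqrt{\frac{d\log n}{n}}.$$

*Proof of Theorem 1.* Take $C_1$ large, so that in particular $R_n\ge10r_0$. By Lemma 2, a minimizer of $f_n$ over $\mathbb B(0,R_n)$ is interior, and every critical point in this ball has norm less than $r_0$. By Lemmas 1 and 3, every such point is within $C_2\sqrt{d\log n/n}\le\rho_0/2$ of $w^\star$, and $\nabla^2f_n\succeq(c/K)I$ on $\mathbb B(w^\star,\rho_0)$. This proves the first claim.

For GD, (3) and $f_n\ge0$ give
$$\sum_j\eta^2\|\nabla f_n(w_j)\|^2\le2\eta f_n(w_0)\le1+\|w_0\|.$$
If $\|w_j\|<r_0$, then $\|w_{j+1}\|\le r_0+1\le R_n/2$. If $r_0\le\|w_j\|\le R_n$, Lemma 2 gives $\|w_{j+1}\|^2\le\|w_j\|^2+\eta^2\|\nabla f_n(w_j)\|^2$. By induction,
$$\|w_j\|^2\le R_n^2/4+1+R_n/2\le R_n^2\quad\text{for all }j.$$
The gradients tend to zero, so every limit point of the iterates is $\widehat w_n$. On $\mathbb B(\widehat w_n,\rho_0/2)$, the Hessian bounds make the update a contraction with factor $1-c\eta/K$. ∎

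## Appendix C. Proof of Theorem 2 and Theorem 3(a)

Define
$$A_u(\kappa)=\{v:u^\top v_k\le-\kappa\text{ for all }k\},\qquad A_u=A_u(0).$$
Let $u^\star=w^\star/\|w^\star\|$, chosen arbitrarily if $w^\star=0$, and put $p(u)=2\mathbb E_\gamma[\phi(w^{\star\top}v_1);\,u^\top v_1\le0]$. Then
$$p\le p(u)\le p+\angle(u,u^\star).$$
The lower bound holds because $\{u^{\star\top}v_1\le0\}$ minimizes the integral among sets of measure $1/2$. The upper bound follows from the measure of the difference of the two half-spaces. By (1), for $0\le\kappa\le1/4$,
$$\mathbb P(A_u)=2^{1-K}p(u),\qquad \mathbb P(A_u(\kappa))\ge2^{1-K}(1-\kappa)^{K-1}(p-\kappa)\ge q(1-4K\kappa).\tag{5}$$

Call the data *$\kappa$-covering* if, for every $u$, at least $m$ samples lie in $A_u(\kappa)$. We first bound the probability of this property, and then show that it excludes distant critical points.

**Lemma 4 (Covering).** *Let $0<\delta\le\kappa\le1/(16K)$ and $0<\lambda<1$. The data fail to be $\kappa$-covering with probability at most*
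$$(C/\delta)^{m-1}\Big[\lambda^{-2m}e^{-(1-\lambda)(1-8K\kappa)nq}+(CK)^me^{-m\kappa^2/(16\delta^2)}\Big].$$

**Lemma 5 (Growth at Large Radius).** *Let $\kappa\le1$ and $\kappa n\ge CK^3m\log^2n$. Outside an event of probability $n^{-12}$, if the data are $\kappa$-covering, then $w^\top\nabla f_n(w)\ge m\kappa\|w\|/(4n)$ for all $\|w\|\ge R_n$.*

The conclusions of Theorem 1 and Lemma 5 together imply that $f_n$ is benign. Indeed, $f_n$ is then coercive and $\widehat w_n$ is its only critical point. By (3), the iterates of GD are bounded and their gradients tend to zero.

*Proof of Theorem 2.* Take $\kappa=1/(16K)$, $\delta=1/n$ and $\lambda=1/2$. The hypothesis gives $nq\ge(C/2)m\log^2n$ and $\kappa/\delta\ge(C/16)\log^2n$, so the bound in Lemma 4 is at most $n^{-12}$. Theorem 1 and Lemma 5 apply because $K^4=O(2^K)$. The total failure probability is at most $5n^{-12}+e^{-n/2}\le n^{-10}$. ∎

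*Proof of Theorem 3(a).* Put $L=\log K$ and take $\kappa=1/(KL)$, $\delta=\kappa/L$ and $\lambda=1/L$. We have $nq\ge(1+\epsilon)(m-1)L$ and $2m\le4(m-1)$. For large $K$, the bound in Lemma 4 is therefore at most
$$\big(CL^6K^{-\epsilon/2}\big)^{m-1}+\big(CK^2L^2e^{-L^2/16}\big)^m\longrightarrow0.$$
Theorem 1 and Lemma 5 apply because $n/\log^2n\ge n^\star/\log^2n^\star\ge2^Km/K^2$ for large $K$. ∎

## Appendix D. Proof of Theorem 3(b)

Assume first that $d^2\le n\le(1-\epsilon)n^\star$. Put $M=m\sqrt{\log K}$, so that $R=nK/M$. For large $K$,
$$\log n\le K,\qquad M^2/n=o(1),\qquad M/n=o(1/K),\qquad d/R=o(1/K).\tag{6}$$
The proof has three steps:

1. We choose a set $J$ of margins whose absence creates a well (Lemma 6).
2. We show that the well appears when the data are conditioned to avoid $J$ in a given direction (Lemma 7).
3. We show that the unconditioned data have many such directions (Lemma 8).

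**Lemma 6 (Forbidden Margins).** *There are a union $J\subset[-14,14]$ of three intervals and constants $\rho\in(0,1/4]$, $g_0>0$ such that*
$$G(a,b):=\int_J\mathbb E\big[\phi((1+a)t+bz)-\phi(t)\big]dt\ge g_0\quad\text{whenever }a^2+b^2=\rho^2.$$

Define
$$V_u=\{v:Ru^\top v_k\in J\text{ for some }k\},\qquad F_u=A_u\cup V_u,\qquad \beta_u=\mathbb P(F_u).$$
By (5) and (6),
$$\beta_u\le2^{1-K}p(u)+CM/n=o(1/K).\tag{7}$$
Call $u$ *vacant* if no sample lies in $F_u$. Let $\mathbb P_u$ be the law of the data conditioned on $u$ being vacant. Under $\mathbb P_u$ the samples are i.i.d., with density at most $3$ with respect to $\gamma$.

Consider the ellipsoid
$$\mathcal E_u=\{(1+a)Ru+\xi:\ \xi\perp u,\ a^2+\|\xi\|^2\le\rho^2\}.$$
Call $u$ a *trap* if $f_n(Ru)<\min_{\partial\mathcal E_u}f_n$ and $\min_{\mathcal E_u}f_n>\log2=f_n(0)$.

**Lemma 7 (Vacant Directions Are Traps).** $\inf_u\mathbb P_u(u\text{ is a trap})\to1$.

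Let $\mu$ be the uniform probability measure on the cap $U$ of angular radius $\epsilon/16$ about $u^\star$. By the formula for the area of a cap, every cap of radius $\theta$ has $\mu$-measure at most $(C_\epsilon\theta)^{m-1}$, where $C_\epsilon$ depends only on $\epsilon$. For $u\in U$ and large $K$, (7) gives
$$n\beta_u\le(1-\epsilon)(1+\tfrac\epsilon4)(m-1)\log K+CM\le(1-\tfrac\epsilon2)(m-1)\log K.\tag{8}$$

**Lemma 8 (Abundance of Vacant Directions).** *The variable*
$$Z=\int\mathbf 1\{u\text{ is vacant}\}\,(1-\beta_u)^{-n}\,\mu(du)$$
*tends to $1$ in probability.*

*Proof of Theorem 3(b).* The part of $Z$ contributed by directions that are not traps has expectation $\int\mathbb P_u(u\text{ is not a trap})\,\mu(du)$, which is $o(1)$ by Lemma 7. By Lemma 8, vacant traps contribute at least $1/2$ with probability tending to one. By (8), their $\mu$-measure is then at least $\frac12K^{-(1-\epsilon/3)(m-1)}$.

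Choose a maximal set of vacant traps in $U$ with pairwise angles at least $3/R$. Its cardinality is at least
$$\frac12\left(\frac{R}{3C_\epsilon K^{1-\epsilon/3}}\right)^{m-1}=\frac12\left(\frac nm\cdot\frac{K^{\epsilon/3}}{3C_\epsilon\sqrt{\log K}}\right)^{m-1}\ge\left(\frac nm\right)^{m-1}.$$
Every point of $\mathcal E_u$ makes an angle at most $1/R$ with $u$, so the corresponding ellipsoids are disjoint. Each lies in $\{R/2<\|w\|<2R\}$, and the minimum of $f_n$ over it is attained in its interior. This gives the required local minima.

By (3), GD started in the open set $\{w\in\mathcal E_u:f_n(w)<\min_{\partial\mathcal E_u}f_n\}$ never crosses $\partial\mathcal E_u$.

Finally, if $u$ is vacant, every sample has a patch with $u^\top v_k>0$. Thus $f_n(ru)\le\log(2K)$ for all $r\ge0$, and $f_n$ is not coercive. For $n<d^2$, apply this with $\lfloor(1-\epsilon)n^\star\rfloor$ samples and discard the extra ones. ∎

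## Appendix E. Proof of Auxiliary Lemmas

### A. Proof of Lemma 1

Here constants may depend on $r_0$. Using (1) and averaging over $v\mapsto-v$, we obtain
$$\nabla f(w)=\mathbb E_\gamma\frac{(T_w-T_\star)\nabla T_w}{1-T_w^2}.\tag{9}$$
By convexity, $(1-T_w^2)^{-1}\le K^{-1}\sum_k\cosh^2(t_k/2)$, so each fixed moment of this factor is bounded on $\mathbb B(0,r_0)$. The variables $T_w-T_{w'}$, $e^\top\nabla T_w$ and $e^\top\nabla^2T_we$ are averages of $K$ independent odd functions of the patches. Hence, in $L^s(\gamma)$ for each fixed $s$,
$$\|T_w-T_{w'}\|_{L^s}\le\frac{C_s\|w-w'\|}{\sqrt K},\qquad \|e^\top\nabla T_w\|_{L^s}+\|e^\top\nabla^2T_we\|_{L^s}\le\frac{C_s}{\sqrt K}.\tag{10}$$

Write $w=ru$ and $w^\star=au+bu'$, with $r,b\ge0$ and $u'\perp u$. Put $z_k=u^\top v_k$. Gaussian integration by parts in $u'^\top v_k$ gives
$$u'^\top\nabla f(w)=-\frac b{K^2}\sum_k\mathbb E_\gamma\frac{\tau'(w^{\star\top}v_k)\tau'(rz_k)}{1-T_w^2}\le-\frac{cb}K.$$
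By (10) and Hölder's inequality, replacing $T_\star$ by $T_{au}$ changes the $u$-component of (9) by at most $Cb/K$. The resulting expression is
$$I=\frac{\operatorname{sign}(r-a)}{K^2}\sum_{l\ge0}\sum_{j,k}\mathbb E_\gamma\big[h_1(z_j)h_2(z_k)T_w^{2l}\big],$$
where $h_1(z)=\operatorname{sign}(r-a)(\tau(rz)-\tau(az))$ and $h_2(z)=z\tau'(rz)$. The moment bounds justify the geometric expansion.

The functions $h_1$, $h_2$ and $\tau(r\,\cdot)$ are odd and are nonnegative on $[0,\infty)$. Any product of them is either odd or nonnegative. Expanding $T_w^{2l}$ and using independence therefore shows that every expectation in the sum is nonnegative. Keeping only $l=0$ and $j=k$ gives $|I|\ge c|r-a|/K$. Consequently,
$$K\|\nabla f(w)\|\ge\max\{cb,\ c|r-a|-Cb\}\ge c'\|w-w^\star\|.$$

For the Hessian, take $r_0=2$ and differentiate (9):
$$e^\top\nabla^2f\,e=\mathbb E_\gamma\frac{(e^\top\nabla T_w)^2}{1-T_w^2}+\mathbb E_\gamma\left[(T_w-T_\star)\left(\frac{e^\top\nabla^2T_we}{1-T_w^2}+\frac{2T_w(e^\top\nabla T_w)^2}{(1-T_w^2)^2}\right)\right].$$
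The first term is at least $K^{-1}\mathbb E_\gamma[\tau'(t_1)^2(e^\top v_1)^2]\ge c/K$. By (10), the second is at most $C\|w-w^\star\|/K$ in absolute value. Choosing $\rho_0$ small completes the proof. ∎

### B. Proof of Lemma 2

Let $r=\|w\|\ge1$ and $\chi(t)=t\phi'(t)$. Define
$$S_k=S_{-k}+\max\{\phi(t_k),\tfrac12\},\qquad D=-\sum_k\frac{\chi(t_k)}{S_k}.$$
We have $S\le S_k\le S+1/2$, with $S_k=S$ when $t_k\ge0$. Also $\chi(t)\le\phi(t)e^{-t/2}$ for $t\ge0$. Hence
$$w^\top\nabla\ell=-\sum_k\frac{\chi(t_k)}S\ \ge\ D\ \ge\ -\max_ke^{-|t_k|/2}\ \ge\ -1.\tag{11}$$

*Mean.* Put $\sigma=S_{-1}+1/2$ and $\sigma^\star=S^\star_{-1}+1/2$. Then $S_1=\sigma+\tau(t_1)_+/2$ and $S^\star=\sigma^\star+\tau(w^{\star\top}v_1)/2$. Independence and oddness give $\mathbb E_\gamma[\sigma^\star\chi(t_1)/\sigma]=0$, so
$$\mathbb ED=-2\mathbb E_\gamma\frac{S^\star\chi(t_1)}{S_1}=\mathbb E_\gamma\frac{\sigma^\star\chi(t_1)\tau(t_1)_+}{\sigma S_1}-\mathbb E_\gamma\frac{\tau(w^{\star\top}v_1)\chi(t_1)}{S_1}.$$
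The first term is at least $c/(Kr)$, since $\sigma,S_1\le K$ and $\mathbb E_\gamma\sigma^\star=K/2$.

For the second term, $\mathbb E_\gamma[\tau(w^{\star\top}v_1)\mid t_1]$ is an odd, $1/(2r)$-Lipschitz function of $t_1$. By (4), the term is at most
$$\frac4K\cdot\frac1{2r}\,\mathbb E_\gamma|t_1\chi(t_1)|\le\frac C{Kr^2}$$
in absolute value. Thus $\mathbb ED\ge c_0/(Kr)$ for $r\ge r_0$, where $c_0$ and $r_0$ are absolute constants.

*Second moment.* On $\{S\ge K/8\}$,
$$|D|\le\frac8K\Big|\sum_k\chi(t_k)\Big|+\frac{32}{K^2}\sum_k|\chi(t_k)|.$$
On the complement, $|D|\le2\sum_k|\chi(t_k)|\mathbf 1\{S_{-k}<K/8\}$. Under $\gamma$, the $\chi(t_k)$ are independent and centered, with second moment at most $C/r$. By (4),
$$\mathbb ED^2\le\frac C{Kr}+\frac{CK^2e^{-K/8}}r\le\frac C{Kr}.$$

*Lower tail.* We have $e^{-s}\le1-s+s^2$ for $s\ge-1$. Chernoff's bound with a small constant parameter therefore shows that the empirical mean of $D$ exceeds $c_0/(2Kr)$, except with probability $e^{-cn/(Kr)}$. For $r\le R_n$ and small $c_1$, this probability is at most $n^{-60m}$. Since $D$ is $CK^2\|v\|$-Lipschitz in $w$ and $c_0/(2KR_n)>n^{-2}$, the net argument and (11) finish the proof. ∎

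### C. Proof of Lemma 3

Fix $w$ and $e$, and let $X$ be either quantity in (2). On $\{S\ge K/8\}$,
$$|X|\le C(|N_1|+N_1^2+|N_2|),\qquad N_j=\frac1K\sum_k\phi^{(j)}(t_k)(e^\top v_k)^j.$$
Under $\gamma$, the summands of $N_j$ are independent and odd. They are sub-Gaussian for $j=1$ and sub-exponential for $j=2$. So the upper bound on $|X|$ has sub-exponential norm at most $C/\sqrt K$.

On $\{S<K/8\}$, we use $|X|\le1+2\max_k(e^\top v_k)^2$, the Cauchy–Schwarz inequality and (4). Together the two cases give
$$\mathbb E[X^2e^{c|X|}]\le C/K+C\sqrt K\,e^{-K/16}\le C/K.$$
Hence $\log\mathbb Ee^{\lambda(X-\mathbb EX)}\le C\lambda^2/K$ for $|\lambda|\le c$. For $s\le c/K$, the empirical mean of $X$ thus deviates by $s$ or more with probability at most $2e^{-cnKs^2}$. Take $s=(C/K)\sqrt{d\log n/n}$ and apply the net argument to $(w,e)$. ∎

### D. Proof of Lemma 4

Take a net of the unit sphere with angular radius $\delta$ and at most $(C/\delta)^{m-1}$ points. Fix a net point $u_0$, and let $N$ count the samples in $A=A_{u_0}(2\kappa)$. By (5),
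$$\mathbb P(N<2m)\le\lambda^{-2m}\mathbb E\lambda^N\le\lambda^{-2m}e^{-(1-\lambda)(1-8K\kappa)nq}.$$

If $N\ge2m$, condition on which samples lie in $A$ and keep the first $2m$. They are independent, and each has density at most $2\gamma(A)/\mathbb P(A)\le8$ with respect to $\gamma(\cdot\mid A)$. Under $\gamma(\cdot\mid A)$, the projections of the patches onto $u_0^\perp$ are independent standard Gaussian vectors.

Suppose that for some $u$ within angle $\delta$ of $u_0$, fewer than $m$ of the kept samples lie in $A_u(\kappa)$. Write $u=su_0+\Delta$ with $s\ge3/4$, $\Delta\perp u_0$ and $\|\Delta\|\le\delta$. Every kept sample outside $A_u(\kappa)$ has a patch with $\Delta^\top v_k>\kappa/2$. So some $m$ of the $2mK$ projected patches have a sum of norm greater than $m\kappa/(2\delta)$. This has conditional probability at most
$$8^{2m}\binom{2mK}{m}\,\mathbb P\Big(\chi^2_{m-1}>\frac{m\kappa^2}{4\delta^2}\Big)\le(CK)^me^{-m\kappa^2/(16\delta^2)}.$$
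A union bound over the net proves the lemma. ∎

### E. Proof of Lemma 5

Let $W_i(u)=\max_ke^{-R_n|u^\top v_{ik}|/2}\in[0,1]$. By (4), $\mathbb EW_i\le8K/R_n$, and Chernoff's bound gives
$$\mathbb P\Big(\sum_iW_i\ge16nK/R_n+s\Big)\le e^{-s}.$$
The net argument, indexed by $R_nu$, yields $\sup_u\sum_iW_i(u)\le CK^2m\log n$ with probability at least $1-n^{-12}$.

Let $w=ru$ with $r\ge R_n$. By (11), sample $i$ has $w^\top\nabla\ell\ge-W_i(u)$. A sample in $A_u(\kappa)$ satisfies the stronger bound
$$w^\top\nabla\ell=\sum_k\frac{\phi(t_k)}S\,|t_k|\,\phi(|t_k|)\ge\frac{r\kappa}2.$$
Therefore $n\,w^\top\nabla f_n(w)\ge m\kappa r/2-CK^2m\log n$. This is at least $m\kappa r/4$ by the hypothesis on $\kappa n$. ∎

### F. Proof of Lemma 6

Let $\nu(dt)=|t|\phi'(t)\,dt$. For a small $\nu_0>0$, choose intervals
$$J_1\subset[-1,0],\qquad J_2\subset[5,6],\qquad J_3\subset[-14,-13]$$
with $\nu$-masses $\nu_0$, $2\nu_0$ and $\nu_0$, and let $J$ be their union. The function $G$ is smooth and even in $b$, and $G(0,0)=0$. Since $\phi''=-\tau\phi'$ and $\tau(t)/t$ decreases on $(0,\infty)$, at the origin we have
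$$\partial_aG=\int_Jt\phi'(t)\,dt=0,$$
$$\partial_a^2G=\int_Jt^2\phi''(t)\,dt\ge\nu_0\big(13\tau(13)-12\big),\qquad \partial_b^2G=\int_J\phi''(t)\,dt\ge\nu_0\big(\tau(1)-\tfrac25\big).$$
Both lower bounds are positive, because $\tau(13)>0.99$ and $\tau(1)>0.46$. Evenness gives $\partial_bG=\partial_a\partial_bG=0$ at the origin. So the origin is a nondegenerate local minimum, and any sufficiently small $\rho$ works. ∎

### G. Proof of Lemma 7

All estimates are uniform in $u$, and all suprema are over $w=(1+a)Ru+\xi\in\mathcal E_u$. Let $\bar v_{ik}$ be the projection of $v_{ik}$ onto $u^\perp$, and put
$$t_{ik}=Ru^\top v_{ik},\qquad \psi_{ik}(w)=\phi\big((1+a)t_{ik}+\xi^\top\bar v_{ik}\big)-\phi(t_{ik}).$$

**Step 1: patches with large margin.** For an integer $l\ge0$, let $I_l=\{(i,k):l\le|t_{ik}|<l+1\}$. Under $\gamma$, a patch belongs to $I_l$ with probability at most $1/R$. Hence $\mathbb E_u|I_l|\le3M$.

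For $e\perp u$, let $X_i=\sum_{k:(i,k)\in I_l}(e^\top\bar v_{ik})^2$. The density bound gives
$$\mathbb E_u[e^{X_i/4}-1]\le3\big[(1+1/R)^K-1\big]\le6M/n.$$
Thus $\mathbb E_u\exp(\sum_iX_i/4)\le e^{6M}$. Maximizing over a $1/4$-net of at most $9^m$ directions yields
$$\mathbb E_u\Big\|\sum_{I_l}\bar v_{ik}\bar v_{ik}^\top\Big\|\le C(M+m)\le CM.$$

Let $l\ge1$ and $(i,k)\in I_l$. If $|\xi^\top\bar v_{ik}|\le l/4$, then $w^\top v_{ik}$ has the sign of $t_{ik}$ and magnitude at least $l/2$. In all cases, therefore, $|\psi_{ik}|\le e^{-l/2}+16(\xi^\top\bar v_{ik})^2/l^2$. Summing over $l$, and using $|\psi_{ik}|\le1$ on $I_0$, gives
$$\mathbb E_u\sup\sum_{|t_{ik}|\ge L}|\psi_{ik}|\le\frac{CM}{L+1}\qquad\text{for every integer }L\ge0.\tag{12}$$

**Step 2: patches with small margin.** Fix an integer $L\ge15$, and call a patch *near* if $|t_{ik}|<L$. If $k$ is the first near patch of sample $i$, put $Y_i=\psi_{ik}$ and $\zeta_i=(t_{ik},\bar v_{ik})$. If there is none, set both to zero.

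The difference between $\sum_iY_i$ and $\sum_{\rm near}\psi_{ik}$ is bounded by the number of pairs of near patches in a common sample. This number has mean at most $3nK^2L^2/R^2=3L^2M^2/n=o(1)$.

Each $Y_i$ is a $1$-Lipschitz function of $\langle(a,\xi),\zeta_i\rangle$ that vanishes at zero. For such variables, symmetrization and the contraction principle [17, Lemma 6.3 and Theorem 4.12] give
$$\mathbb E_u\sup\Big|\sum_i(Y_i-\mathbb E_uY_i)\Big|\le4\sqrt{n\,\mathbb E_u\|\zeta_1\|^2}\le C\sqrt{ML(L^2+m)}=o(M).$$

Next we compute the mean. Under $\mathbb P_u$, a single patch has density $(1+o(1))\mathbf 1\{Ru^\top v_1\notin J\}$ with respect to the Gaussian law, uniformly in $v_1$. Indeed, $\mathbb E_\gamma[1+T_\star\mid v_1]=1+O(1/K)$, and $\gamma(F_u\mid v_1)\le2^{1-K}+CK/R$ when $Ru^\top v_1\notin J$. Consequently,
$$\mathbb E_u\sum_{\rm near}\psi_{ik}=\frac M{\sqrt{2\pi}}\int_{[-L,L]\setminus J}\mathbb E\big[\phi((1+a)t+\|\xi\|z)-\phi(t)\big]dt+o(M).$$
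The integrand is odd in $t$, so the integral equals $-G(a,\|\xi\|)$. Combining this with (12), and letting $L\to\infty$ after $K\to\infty$, we obtain
$$\mathbb E_u\sup\Big|\sum_{i,k}\psi_{ik}+\frac M{\sqrt{2\pi}}G(a,\|\xi\|)\Big|=o(M).\tag{13}$$

**Step 3: linearizing the logarithm.** Let $\alpha=(K^{-1}\log d)^{1/4}$, so that $\alpha\to0$ and $\alpha^2K/\log d\to\infty$. Call a sample *active* if it has a patch with $|t_{ik}|\le10d$. With $\mathbb P_u$-probability tending to one:

- all patches have norm at most $d$;
- every active sample has at least $(\frac12-\alpha)K$ patches with $t_{ik}>10d$, and at least $(\frac12-\alpha)K$ with $t_{ik}<-10d$.

Indeed, by (6) and Hoeffding's inequality, the failure probabilities are at most $3nK2^{m/2}e^{-d^2/4}$ and $CMd\,e^{-\alpha^2K}$.

On this event, if $|t_{ik}|>10d$, then $\phi(w^\top v_{ik})$ is within $e^{-5d}$ of $\mathbf 1\{t_{ik}>0\}$ throughout $\mathcal E_u$. An active sample therefore has $S=(1+O(\alpha))K/2$ throughout $\mathcal E_u$. By the mean value theorem, its loss satisfies
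$$\ell(w)-\ell(Ru)=-\frac{2+O(\alpha)}K\sum_k\psi_{ik}(w).$$
An inactive sample has $\sum_k|\psi_{ik}|\le Ke^{-5d}$. It also has $S\ge1/2$ throughout $\mathcal E_u$, because it is not in $A_u$. The total contribution of inactive samples is thus $O(nKe^{-5d})=o(1/K)$.

Now use (12) with $L=0$, together with (13) and $M/(nK)=1/R$. In $\mathbb P_u$-probability,
$$\sup\Big|R\big(f_n(w)-f_n(Ru)\big)-\sqrt{2/\pi}\,G(a,\|\xi\|)\Big|\longrightarrow0.\tag{14}$$
By Lemma 6, this gives the first property of a trap.

**Step 4: the value of the risk.** Let $T=T_{Ru}$ and $Q=-T+T^2/2-T^3/3$. By (1), $\ell(Ru)\ge\log2+Q$. Symmetry gives
$$\mathbb EQ=\tfrac12\mathbb E_\gamma T^2-\mathbb E_\gamma TT_\star-\tfrac13\mathbb E_\gamma T^3T_\star.$$
Here $\mathbb E_\gamma T^2=(1-o(1))/K$, while $\mathbb E_\gamma TT_\star\le\mathbb E|z|/(2K)\le0.4/K$ and $|\mathbb E_\gamma T^3T_\star|\le C/K^2$. Hence $\mathbb EQ\ge(0.1-o(1))/K$.

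Since $|Q|\le2$, conditioning on vacancy changes this mean by at most $4\beta_u=o(1/K)$. The empirical mean of $Q$ has variance at most $C/(nK)=o(K^{-2})$. Thus $f_n(Ru)\ge\log2+1/(20K)$ with $\mathbb P_u$-probability tending to one. By (14), $f_n$ varies by $O(1/R)=o(1/K)$ over $\mathcal E_u$, which gives the second property of a trap. ∎

### H. Proof of Lemma 8

We have $\mathbb EZ=1$, so it suffices to show that $\limsup\mathbb EZ^2\le1$. Let $\beta_{uu'}=\mathbb P(F_u\cap F_{u'})$. Independence of the samples and (7) give
$$\mathbb EZ^2=\iint\left(\frac{1-\beta_u-\beta_{u'}+\beta_{uu'}}{(1-\beta_u)(1-\beta_{u'})}\right)^nd\mu\,d\mu\le\iint e^{(1+o(1))n\beta_{uu'}}\,d\mu\,d\mu.\tag{15}$$
Let $\theta=\angle(u,u')\le\epsilon/8$. Independence of the patches under $\gamma$ gives
$$\gamma(A_u\cap A_{u'})=2^{-K}\Big(1-\frac\theta\pi\Big)^K,\qquad \gamma(V_u\cap A_{u'})\le\frac{CK2^{-K}}R,$$
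$$\gamma(V_u\cap V_{u'})\le\frac{CK^2}{R^2}+\frac{CK}{R^2\sin\theta}.$$
The last term accounts for a single patch whose margins in both directions lie in $J$. Multiply by $2n$, and use $n2^{1-K}\le4m\log K$, $M2^{-K}=o(1)$ and $M^2/n=o(1)$. This yields
$$n\beta_{uu'}\le4m(\log K)\,e^{-K\theta/\pi}+o(1)\qquad\text{for }\theta\ge1/K.\tag{16}$$

Put $\theta_1=(\log K)^2/K$ and fix $0<\theta_2<1/(eC_\epsilon)$. We split the last integral in (15) into three ranges.

1. For $\theta\le\theta_1$, use $\beta_{uu'}\le\beta_u$ and (8). The contribution is at most $(C_\epsilon\theta_1K^{1-\epsilon/3})^{m-1}=o(1)$.
2. For $\theta_1<\theta\le\theta_2$, (16) bounds the exponent by $m-1$ for large $K$. The contribution is at most $(eC_\epsilon\theta_2)^{m-1}\le eC_\epsilon\theta_2$.
3. For $\theta>\theta_2$, the exponent is $o(1)$ by (16) and $\log m=o(K)$. The contribution is at most $1+o(1)$.

Thus $\limsup\mathbb EZ^2\le1+eC_\epsilon\theta_2$. Letting $\theta_2\to0$ completes the proof. ∎
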